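# On the Consistency of Quick Shift without Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hill-climbing clustering is usually explained by the gradient flow of the density, yet Quick Shift never computes a gradient. We construct basins of attraction for a class of nowhere differentiable densities and prove that Quick Shift recovers them in full, in every dimension, at a polynomial rate on each level set. The class contains almost every perturbation of any Hölder density by an arbitrarily small fractional Brownian field of small Hurst index. We also show that no procedure that recovers the basins of smooth densities can converge on all Lipschitz densities.

## 1 Introduction

Quick Shift [19] links each sample to the nearest sample of higher estimated density, provided that sample is within distance $\tau$. The resulting trees are the clusters. The same rule underlies density peaks clustering [18]. Jiang [11] showed that it recovers the modes and the cluster tree of a density that is only Hölder continuous away from its modes. This sets it apart from mean shift, whose analysis needs derivatives.

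Much less is known about the clusters themselves. The guarantees of [11, 13] say that a path cannot cross a deep valley. They do not decide the label of a point whose level set component contains two modes, and such points can carry most of the mass. For a smooth density, the gradient flow supplies a candidate answer. For a Hölder density there is no flow, and it has not been clear that the clusters converge to anything. Arias-Castro and Qiao [3] point out that even the rule has no evident population version, since a typical point has no nearest higher point.

We give a population version for rough densities. Their level sets break into small, isolated islands. A path that lands on an island must pass through its summit, whatever the sample and whatever the small errors in the density estimate. A summit does have a nearest point of equal height, from which the climb resumes. This defines an itinerary in terms of the density alone.

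Our main result is that these itineraries are finite, and that Quick Shift follows them. Take any compactly supported Hölder density and multiply it by $e^{\sigma W}$, where $\sigma>0$ is arbitrary and $W$ is a fractional Brownian field of small Hurst index. Almost surely, the itineraries divide almost all of the mass into open basins, and Quick Shift recovers these basins.

Only uniform accuracy of the density estimate is needed. The gradient basins of a smooth density do not have this stability: an arbitrarily small uniform error can move a fixed amount of mass between them.

Finally, we show that some restriction on the density is unavoidable. Every procedure that recovers the basins of smooth bimodal densities fails to converge on some Lipschitz bimodal density. On the other hand, the user can supply the rough factor, and Quick Shift then converges on every compactly supported Hölder density.

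## 2 Assumptions and Supporting Results

> **Algorithm 1: Quick Shift**
>
> Input: a finite set $Y\subset\mathbb R^d$, scores $\phi:Y\to\mathbb R$, and $\tau>0$.
>
> For each $x\in Y$, find a nearest $z\in Y$ with $\phi(z)>\phi(x)$. If it exists and $|z-x|\le\tau$, make it the parent of $x$.
>
> Return the resulting forest.

Equal scores are separated by an arbitrarily small perturbation. Ties in distance are broken arbitrarily.

### 2.1 Setup

Fix $d\ge1$ and $\tau>0$. Balls $B(x,r)$ are closed, and $L_f(\lambda)=\{f\ge\lambda\}$.

**Assumption 1 (Hölder base).** $f_0$ is a compactly supported density that is $\alpha$-Hölder on $\mathbb R^d$ for some $0<\alpha\le1$.

Let $W$ be the fractional Brownian field of index $H$. This is the continuous centered Gaussian field with $W(0)=0$ and $\mathbb E(W(x)-W(y))^2=|x-y|^{2H}$.

**Assumption 2 (Roughness).** $f$ is the density proportional to $f_0e^{\sigma W}$, where $\sigma>0$ and $0<H<\min(\alpha,H_0)$. Here $H_0>0$ is the constant of Lemma 3, which depends only on $d$.

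"Almost surely" refers to the draw of $W$. After this draw, $f$ is a fixed density. Almost surely it is $H/2$-Hölder, and nowhere differentiable in $\{f>0\}$.

**Remark 1.** Nothing is assumed about the modes or level sets of $f_0$. It may have flat regions or infinitely many modes.

### 2.2 KDE Bounds

Let $\widehat f_h$ be the kernel density estimator (KDE) with bandwidth $h$, computed from $n$ i.i.d. samples. The kernel is bounded, spherically symmetric, non-increasing and exponentially decaying.

**Lemma 1** (Theorem 2 of [12]). *If the samples come from a compactly supported $\beta$-Hölder density $p$, there is a constant $C'$ such that, with probability at least $1-1/n$, for all $h>(\log n/n)^{1/d}$,*
$$\|\widehat f_h-p\|_\infty\le C'\Big(h^\beta+\sqrt{\log n/(nh^d)}\Big).$$

## 3 Basins of Attraction

**Definition 1 (Peaks).** The *isolation* of a point $m$ is
$$r(m)=\inf\{|z-m|:z\ne m,\ f(z)\ge f(m)\}.$$
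We call $m$ a *peak* if $r(m)>0$, and a *$\tau$-mode* if $r(m)>\tau$. An *exit* of a peak is a point attaining the infimum.

An exit has the same density as its peak. Peaks of isolation greater than $r$ are more than $r$ apart, so there are finitely many of them.

**Lemma 2 (No ties).** *Almost surely, distinct local maxima in $\{f>0\}$ have distinct heights, no peak has isolation exactly $\tau$, and each peak of finite isolation has a unique exit. In particular, an exit is not a local maximum.*

**Definition 2 (Islands).** A point $y$ lies on an *island of radius $a$* if $f<f(y)$ on the *moat* $\{z:a\le|z-y|\le5a\}$. The *summit* of the island is the maximizer $m$ of $f$ on $B(y,a)$.

By Lemma 2 the summit is unique, and it satisfies $r(m)>4a$.

**Definition 3 (Basins).** An *itinerary* from $x$ is a finite sequence
$$x=y_0,\ m_1,\ y_1,\ m_2,\ \dots,\ y_{I-1},\ m_I$$
with the following properties.

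- Each $y_i$ lies on an island of some radius $a_i\le\tau/4$, with summit $m_{i+1}$.
- For $1\le i<I$, we have $r(m_i)<\tau$, and $y_i$ is the exit of $m_i$.
- $m_I$ is a $\tau$-mode.

The *basin* $\mathcal A(m)$ of a $\tau$-mode $m$ is the set of points having an itinerary that ends at $m$.

**Theorem 1 (Existence of basins).** *Under Assumptions 1 and 2, there is $c=c(d,H)>0$ such that the following holds almost surely. The basins are disjoint nonempty open sets, and they cover Lebesgue-almost all of $\{f>0\}$. For each $\lambda>0$, the uncovered part of $L_f(\lambda)$ has upper box dimension at most $d-c$.*

The difficulty is that the climb might visit ever smaller islands and accumulate at a point that lies on none. Points on no island do exist, and exits are very atypical points, so an estimate at a fixed location cannot rule this out. The next lemma does so for all climbs at once.

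A *chain* is a finite sequence of peaks $m_1,\dots,m_I$ of finite isolation and increasing height, such that consecutive balls $B_i=B(m_i,r(m_i))$ intersect. Its *end* is the exit of $m_I$.

**Lemma 3 (Chains end on islands).** *There are $H_0,\eta>0$, depending only on $d$, such that for $H<\min(\alpha,H_0)$ the following holds almost surely, for each $\lambda>0$ and all large $N$. If a chain has $r(m_1)\ge10^{-\eta N}$ and end $y\in L_f(\lambda)$, then $y$ lies on an island of radius $10^{-k}$ for some integer $k\in[\eta N,N)$.*

The proof, in the appendix, has two parts. First, a chain that advances by small hops gains height quickly, and little height is available. So at most scales it approaches $y$ by a large hop, which leaves a large ball near $y$ on which $f\le f(y)$.

Second, if $y$ lies on no island, every moat also contains a point with $f\ge f(y)$. Together these facts tie $f(y)$ to the maximum over the moat at most scales. A first moment bound shows that no point behaves in this way.

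## 4 Assignment of Points to Modes

We now show that Quick Shift follows itineraries, even if the data and the estimation errors are adversarial.

**Definition 4 (Runs).** An *$\epsilon$-run at level $\lambda$* is a run of Algorithm 1 in which $|\phi-f|\le\epsilon$ on $Y$ and every point of $L_f(\lambda)$ is within $\epsilon$ of $Y$.

**Definition 5 (Margin).** For $0<\rho\le\min_i a_i/20$, the *margin* $\gamma(\rho)$ of an itinerary is the largest $\gamma$ satisfying the following.

- (M1) For $0\le i<I$, $f(z)\le f(y_i)-\gamma$ whenever $a_i+\rho\le|z-y_i|\le5a_i-\rho$.
- (M2) For $1\le i\le I$, $f(z)\le f(m_i)-\gamma$ whenever $\rho\le|z-m_i|\le\min(r(m_i),\tau)$ and, if $i<I$, $|z-y_i|\ge\rho$.
- (M3) For $1\le i<I$, $f(w)\ge f(m_i)+\gamma$ for some $w\in B(y_i,\rho)\cap B(m_i,\tau)$.

Margins are positive by Lemma 2 and compactness. Let $\omega$ be the modulus of continuity of $f$.

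**Lemma 4.** *Consider an itinerary from $x\in L_f(\lambda)$. Let $\epsilon\le\rho'\le\rho\le\min_i a_i/20$, put $\epsilon'=2\epsilon+\omega(\epsilon)$, and suppose that*
$$\epsilon'<\gamma(\rho'),\qquad \epsilon'+\omega(4\rho')<\gamma(\rho).$$
*Then in every $\epsilon$-run at level $\lambda$ with $x\in Y$, the root of $x$ is within $\rho'$ of $m_I$.*

*Proof.* We show by induction that the path of $x$ visits some $z_i\in B(y_i,a_i)$ with $\phi(z_i)\ge f(y_i)-\epsilon-\omega(\epsilon)$. Start with $z_0=x$. For the inductive step write $a=a_i$, $m=m_{i+1}$ and $R=\min(r(m),\tau)$.

Let $Y_i=Y\cap B(y_i,a+\rho)$, and let $\widehat m$ have the highest score in $Y_i$. By (M1), a point of $Y\setminus Y_i$ with score at least $\phi(z_i)$ is more than $3.9a$ from $Y_i$. The diameter of $Y_i$ is at most $2.1a<\tau$. Hence the path stays in $Y_i$ until it reaches $\widehat m$.

Some point of $Y_i$ is within $\epsilon$ of $m$. So $\phi(\widehat m)\ge f(m)-\epsilon-\omega(\epsilon)$ and $f(\widehat m)\ge f(m)-\epsilon'$. Since $R\ge4a$, (M2) at $\rho'$ gives $|\widehat m-m|<\rho'$.

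Suppose $i+1<I$. Take the point $w$ of (M3) at $\rho$ and move it a distance $3\rho'$ toward $m$. It remains higher than $m$, so $R\le\tau-3\rho'$. By (M3) at $\rho'$, some point of $Y$ within $2\rho'$ of $y_{i+1}$ has score above $f(m)+\epsilon\ge\phi(\widehat m)$. Thus $\widehat m$ has a parent $z$, and $|z-m|\le R+4\rho'$. If $i+1=I$ and $\widehat m$ has a parent $z$, the same bound holds because $R=\tau$.

In either case $z\notin Y_i$, so $|z-m|>3a$. Also $f(z)\ge f(m)-\epsilon'$. The projection $z'$ of $z$ onto $B(m,R)$ therefore satisfies $|z'-m|>\rho$ and $f(z')>f(m)-\gamma(\rho)$.

If $i+1=I$, this contradicts (M2), so $\widehat m$ is the root. Otherwise (M2) gives $|z-y_{i+1}|\le5\rho$, and we take $z_{i+1}=z$. ∎

Combining Lemmas 3 and 4 with polynomial bounds on the margins gives the main results. The proofs are in the appendix.

**Theorem 2 (Stability).** *Under Assumptions 1 and 2, there is $c=c(d,H)>0$ such that the following holds almost surely, for each $\lambda>0$ and all small $\epsilon$. There is a set $E_\epsilon$ of volume at most $\epsilon^c$ such that, in every $\epsilon$-run at level $\lambda$, each $x\in(Y\cap L_f(\lambda))\setminus E_\epsilon$ lies in a basin $\mathcal A(m)$ and has its root within $\epsilon^c$ of $m$.*

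Distinct roots are more than $\tau$ apart, as are distinct $\tau$-modes. So two such points are clustered together exactly when they share a basin.

**Theorem 3 (Consistency).** *Under Assumptions 1 and 2, the following holds almost surely. Run Quick Shift on $n$ i.i.d. samples from $f$ with scores $\widehat f_h$, where $h=n^{-u}$ and $0<u<1/d$. There is $c'=c'(d,H,u)>0$ such that, for each $\lambda>0$ and all large $n$, with probability at least $1-3/n$, all but $n^{1-c'}$ of the samples in $L_f(\lambda)$ lie in a basin $\mathcal A(m)$ and have their root within $n^{-c'}$ of $m$.*

*In particular, the fraction of all samples that are not assigned to the mode of their basin tends to zero in probability.*

**Remark 2.** The bandwidths allowed include those with $nh^{d+2}\to0$, which are too small for estimating a gradient. By Theorem 2, the last assertion also holds for any uniformly consistent density estimator.

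## 5 Arbitrary Hölder Densities

One might hope for a procedure that finds the usual basins of smooth densities and converges on every Hölder density. There is none.

A *procedure* maps a sample to a partition of that sample, possibly at random. It *converges to* a measurable partition of $\mathbb R^d$ if the fraction of pairs of samples that are joined by one partition and separated by the other tends to zero in probability. Let $\mathcal S$ be the class of smooth compactly supported densities $p$ whose critical points in $\{p>0\}$ are two maxima and one saddle, all nondegenerate.

**Theorem 4 (Impossibility).** *Let $d\ge2$. Suppose a procedure converges to the gradient basins for every density in $\mathcal S$. Then there is a compactly supported Lipschitz density for which it converges to no partition. This density has exactly two local maxima of positive height, and is smooth with negative definite Hessian near both.*

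If exact agreement with the gradient basins is not required, convergence can be had for every Hölder density. Draw $W$ once and put it in the scores.

**Theorem 5.** *Let $f_0$ be any density satisfying Assumption 1, and let $\sigma,H,f$ be as in Assumption 2. Run Quick Shift on samples from $f_0$ itself, with scores $\widehat f_he^{\sigma W}$. Almost surely, the conclusions of Theorem 3 hold for the basins of $f$.*

**Remark 3.** The factor $e^{\sigma W}$ can be made uniformly as close to one as desired on the support of $f_0$. Two users who share $W$ and hold independent samples obtain asymptotically the same clusters.

## 6 Related Works

**Quick Shift.** The closest work is Jiang [11], who introduced the Hölder setting and identified the modes that survive at a fixed $\tau$. Assignment guarantees for points protected by a valley appear there and in [13]. Verdinelli and Wasserman [20] analyze the distances to nearest higher neighbors. Zhang and Chen [21] obtain convergence of the whole clustering for smooth densities after adding a gradient step to the algorithm. Their population objects also use projections of modes onto upper level sets. Consistency of unmodified Quick Shift for smooth densities, raised in [3], is a separate question that we do not address.

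**Population Clusters.** Chacón [5] defines modal clusters by Morse theory, and [1, 3] prove consistency of several hill-climbing methods in that setting. For smooth densities, successive projections onto level sets approximate the gradient flow [2]. Level set methods need little smoothness [6, 17], but they do not assign low points to modes. For Lipschitz densities, Chazal et al. [7] recover the upper parts of the basins and observe that the remaining parts can be unstable. To our knowledge, Theorem 3 is the first consistency result for the full partition of a hill-climbing method on nowhere differentiable densities.

**Rough Landscapes.** Watersheds of fractional Brownian landscapes on a lattice have been studied numerically [10]. Rough noise is known to restore well-posedness to differential equations [4], and our result is in that spirit. The proofs borrow the tightness argument of Dekking and Host [8], the cost of confining a branching walk near its maximal speed from Kesten [14], and renormalization over binary trees as in [16]. The diagonal argument for Theorem 4 is in the tradition of slow-rate constructions such as [9].

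## 7 Conclusion

Quick Shift has a well-defined population target on sufficiently rough random densities, and it recovers that target from a uniformly accurate density estimate alone. The constant $H_0$ and the exponents produced by the proof are small, and we have not tried to optimize them. We do not know whether the results extend to all $H<1$. We also do not know whether, for smooth $f_0$, the basins approach the gradient basins as $\sigma\to0$.

## Appendix

### Gaussian Field Proofs

Throughout, $H\le1/2$, $s_k=10^{-k}$ and $q=10^{-H}$. Constants $C$ depend only on $d$. Their independence of $H$ is essential.

Let $\kappa=\psi*\psi$, where $\psi\ge0$ is smooth, radial, supported in $B(0,1/20)$, and has $\int\psi^2=1$. Let $V_j$, $j\in\mathbb Z$, be independent centered stationary Gaussian fields with
$$\mathbb E\,V_j(0)V_j(z)=\int_{j\ln10}^{(j+1)\ln10}e^{-2Hv}\kappa(e^vz)\,dv .$$
Each $V_j$ is smooth, has range of dependence $s_j/10$, and has the law of $s_j^HV_0(\cdot/s_j)$.

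A change of variables shows that $\sum_{j\in\mathbb Z}(V_j-V_j(0))$ has the law of a constant multiple of $W$. The sum over $j<0$ converges locally in $C^1$. So we may take $\log f$ to be an increasing affine function of
$$F=g+V,\qquad V=\sum_{j\ge0}V_j,$$
where $g$ is independent of $V$, is locally $\alpha$-Hölder on $\{f_0>0\}$, and equals $-\infty$ elsewhere. We condition on $g$ and measure heights by $F$.

Fix a compact set $\mathcal K=\{f_0\ge1/i\}$, with $i$ an integer. Every $L_f(\lambda)$ lies in one of these countably many sets. Write $V_{<k}=\sum_{0\le j<k}V_j$ and $V_{\ge k}=V-V_{<k}$. The field $V_{\ge k}$ has the law of $s_k^HV(\cdot/s_k)$.

Fix a smooth function $b$ equal to $1$ on $B(0,1/2)$ and to $0$ outside $B(0,1)$. The *bump* of a cube with center $z$ and diameter $\rho\le1$ is $b((\cdot-z)/\rho)$. For each diameter we fix a grid of closed cubes.

**Lemma 5 (Anti-concentration).** *Let $b_1,\dots,b_J$ be bumps with disjoint supports, of cubes with diameters $\rho_l$. Let $D_l$ be real functionals with $D_l(V+\sum_jt_jb_j)=D_l(V)+t_l$. Then*
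$$\mathbb P(|D_l(V)|\le\delta_l\text{ for all }l)\le\prod_lC\delta_l\rho_l^{-H}.$$

*Proof.* Since $\widehat\kappa\ge0$ and $\widehat\kappa(0)>0$, the spectral density of $V$ at frequency $w$ is at least $C^{-1}(1+|w|)^{-d-2H}$. Hence smooth compactly supported functions lie in the Cameron–Martin space, and $b_l$ has norm at most $C\rho_l^{-H}$.

Write $V=V'+\sum_lt_lb_l$, where the Gaussian vector $(t_l)$ is independent of $V'$ and its covariance is the inverse Gram matrix of the $b_l$. By Hadamard's inequality, its density is at most the product of the norms of the $b_l$. Given $V'$, the event confines it to a box with sides $2\delta_l$. ∎

**Lemma 6 (Gaps).** *Almost surely the following holds for all large $k$. Let $Q,Q',Q''$ be grid cubes of diameter $s_k$ that meet $\{f>0\}$, with $\operatorname{dist}(Q'',Q\cup Q')\ge s_k$. Let $m$ be the lexicographically first maximizer of $F$ on $Q$. Let $R$ be $\infty$, $\tau$, or $\operatorname{dist}(m,Q'\cap\{F\ge F(m)\})$. Then, with $\max\emptyset=-\infty$,*
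$$\Big|\max_{Q''\cap B(m,R)}F-F(m)\Big|\ge s_k^{3d+2}.$$

*Proof.* Adding a multiple of the bump of $Q''$ shifts the maximum by that multiple. It does not change $m$, $F(m)$, $R$, or whether the maximum is finite. By the proof of Lemma 5, each of the $O(s_k^{-3d})$ triples fails with probability at most $Cs_k^{3d+1}$. Apply Borel–Cantelli. ∎

*Proof of Lemma 2.* Each kind of tie makes the difference in Lemma 6 vanish for arbitrarily small cubes. For two local maxima of equal height, put them in $Q$ and $Q''$ and take $R=\infty$. For a peak of isolation $\tau$, put it in $Q$, put an exit in $Q''$, and take $R=\tau$. In both cases let $Q'=Q$. For a peak with two exits, put the three points in $Q,Q',Q''$ and use the third value of $R$. ∎

Let $\mu(r)=\mathbb E\max_{B(0,r)}V$ and $\mu=\mu(1)$.

**Lemma 7 (Maxima).**

*(a) $\mu\le C/H$.*

*(b) For each $r>0$, $\mathbb E|\max_{B(0,r)}V-\mu|$ is bounded uniformly in $H$.*

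*(c) $\liminf_{H\to0}(1-q)\mu\ge\sqrt{2d}\,\ln10$.*

*Proof.* (a) We have $\mathbb E(V(z)-V(0))^2\le C|z|^{2H}/H$. Dudley's entropy bound gives $\mu\le CH^{-1/2}\int_0^1\sqrt{H^{-1}\ln(e/t)}\,dt\le C/H$.

(b) By Jensen's inequality and scaling, $\mu(r)\ge\mathbb E\max_{B(0,r)}V_{\ge j}=q^j\mu(10^jr)$. With (a), this bounds $|\mu(r)-\mu|$ uniformly in $H$ for each fixed $r$.

Take two balls of radius $r$ at distance $1$ from each other, inside $B(0,2r+1)$. Their maxima $Z,Z'$ are i.i.d., so
$$\mathbb E|Z-\mathbb EZ|\le\mathbb E|Z-Z'|=2\big(\mathbb E\max(Z,Z')-\mathbb EZ\big)\le2\big(\mu(2r+1)-\mu(r)\big).$$

(c) We use Theorem 1.1 of Madaule [15]. If $X_t$ is the centered stationary Gaussian field with covariance $\int_0^t\kappa(e^vz)\,dv$, where $\kappa$ is $C^1$, is supported in the unit ball and has $\kappa(0)=1$, then
$$\max_{[0,1]^d}X_t-\sqrt{2d}\,t+\tfrac{3}{2\sqrt{2d}}\ln t$$
converges in law. As the maximum is at least $X_t(0)$, it follows that $\mathbb E\max_{[0,1]^d}X_t\ge(\sqrt{2d}-o(1))t$.

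Let $x^*$ maximize $V_{<\ell}$ on $[0,1]^d$. The Sudakov–Fernique inequality gives $\mathbb EV_{<\ell}(x^*)\ge q^\ell\,\mathbb E\max_{[0,1]^d}X_{\ell\ln10}$. The expected oscillation of $V_{<\ell}$ on $B(x^*,s_\ell)$ is at most $C\sum_{j<\ell}s_\ell s_j^{H-1}\sqrt{j+1}\le C\sqrt\ell$. Maximizing the independent field $V_{\ge\ell}$ on this ball gives
$$\mu+C\ge\mu(\sqrt d+1)\ge q^\ell(\sqrt{2d}-o(1))\,\ell\ln10-C\sqrt\ell+q^\ell\mu .$$
Let $H\to0$ and then $\ell\to\infty$. ∎

We next describe the field around a point, scale by scale. Let $A_k(y)=\{z:s_k\le|z-y|\le5s_k\}$, and put
$$\xi_j(y)=s_j^{-H}V_j(y),\qquad U_k(y)=s_k^{-H}V_{\ge k}(y)=\sum_{i\ge0}q^i\xi_{k+i}(y).$$
For a fixed point $x$, let $A_k'=\{z:0.9s_k\le|z-x|\le6s_k\}$, and put
$$\zeta_j=s_j^{1-H}\max_{B(x,6s_{j+1})}|\nabla V_j|,\qquad O_k=6\sum_{j<k}10^{-(k-j)/2}\zeta_j .$$
Then $|V_{<k}-V_{<k}(x)|\le s_k^HO_k$ on $B(x,6s_k)$. The pairs $(\xi_j(x),\zeta_j)$ are i.i.d., with sub-Gaussian tails uniformly in $H$. The ranges of dependence give the following fact.

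> (Ind) The restrictions $V_{\ge k}|_{A_k'}$, $k\ge0$, are independent of each other and of the sequence $(\xi_j(x),\zeta_j)_{j\ge0}$.

For each $N$, fix an $s_N$-net of $\mathcal K$ with $O(10^{dN})$ points. By Borel–Cantelli, an event of probability $O(10^{-(d+1)N})$ at each net point almost surely occurs at none of them for large $N$.

In particular, a Chernoff bound gives $\sum_{j<N}(\xi_j(x)^2+\zeta_j^2)\le CN$ at all net points. If $|y-x|\le s_N$ and $j<N$, then $|\xi_j(y)-\xi_j(x)|\le10^{j-N}\zeta_j$. So almost surely, for all large $N$ and all $y\in\mathcal K$ with nearest net point $x$,
$$\sum_{j<N}\xi_j(y)^2\le CN,\qquad\sum_{j<N}|\xi_j(y)-\xi_j(x)|\le C\sqrt N,\qquad\sum_{k<N}O_k\le CN.\tag{1}$$

Define the rescaled landscape around $y$ by
$$Z_k(z)=s_k^{-H}\big(F(z)-g(y)-V_{<k}(y)\big),$$
so that $Z_k(y)=U_k(y)$. Call scale $k$ *$(K,M)$-regular at $y$* if both of the following hold:

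- $|Z_k|\le\mu+K$ on $A_k(y)$;
- $\max Z_k\ge\mu-K$ on every ball of radius $s_k/M$ contained in $A_k(y)$.

**Lemma 8 (Regular scales).** *For $0<\eta<1$ and $M\ge2$ there is $K=K(\eta,M)$, otherwise depending only on $d$, such that the following holds almost surely for all large $N$. At every $y\in\mathcal K$, all but $\eta N$ of the scales $k<N$ are $(K,M)$-regular.*

*Proof.* Fix a net point $x$. Consider the same two conditions with a constant $K'$, for the field $s_k^{-H}V_{\ge k}$ on $A_k'$. Every ball of radius $s_k/M$ in $A_k'$ contains one of a bounded number of fixed balls of radius $s_k/(2M)$. By Lemma 7(b) and symmetry, the probability $p$ that the conditions fail tends to zero as $K'\to\infty$, uniformly in $H$.

By (Ind), they fail at more than $\eta N/3$ scales with probability at most $2^Np^{\eta N/3}$. This is below $10^{-(d+1)N}$ for large $K'$.

Now let $|y-x|\le s_N$, so that $A_k(y)\subset A_k'$ for $k<N$. Since $\alpha>H$, the oscillation of $g$ on $B(y,5s_k)$ is at most $s_k^H$ for all large $k$. Then $Z_k$ and $s_k^{-H}V_{\ge k}$ differ by at most $2O_k+1$ on $A_k(y)$. By (1), $O_k\le3C/\eta$ at all but $\eta N/3$ scales. ∎

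### Island Proofs

Given a chain, choose a curve $\Gamma$ from $m_1$ to its end $y$, made of $I$ consecutive pieces with the $i$-th piece in $B_i$. Each time parameter is assigned to exactly one piece. The *level* on the $i$-th piece is $F(m_i)$. It is non-decreasing along $\Gamma$, it bounds $F$ on $B_i$, and its final value is $F(y)$.

The *gain* of an arc of $\Gamma$ is the increase of the level along it. Its *mesh* is the largest $r(m_i)$ over the pieces it meets.

An *$s$-walk* is an arc of mesh at most $s/100$ that starts at a point $x$ and stops on first reaching distance $s$ from $x$. Its *territory* is $B(x,3s)$. It is *$\delta$-cheap* if its gain is less than $\delta s^H$.

**Lemma 9 (Cheap walks are rare).** *For $0<p<1$ there is $\delta=\delta(p,d)>0$ such that the following holds whenever $100^{-H}\ge1/2$. Fix cubes $Q_1,\dots,Q_J$ with diameters $t_l\le1$. The probability that some chain has $\delta$-cheap $t_l$-walks starting in $Q_l$, $l\le J$, with disjoint territories, is at most $p^J$.*

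*Proof.* Consider a cheap $s$-walk from $x$. Call it a *leaf* if it meets two pieces whose peaks have isolation above $10^{-4}s$.

Suppose it is not a leaf. For $j=1,\dots,4$, take the subarc that begins on first reaching distance $js/10$ from $x$ and stops on first reaching distance $s/100$ from its own start. These subarcs are at least $0.08s$ apart. At most one piece of the walk has isolation above $10^{-4}s$. That piece has diameter at most $0.02s$, so it meets at most one subarc. Thus three of the subarcs are $(s/100)$-walks.

At least two of these three are cheap, because $2\delta(s/100)^H\ge\delta s^H$. Choose two as children. Their territories are disjoint and lie in the territory of the parent.

The chain is finite, so the mesh is bounded below and this recursion stops. Each cheap walk therefore produces a finite binary tree whose leaves have disjoint territories.

Record the shape of the tree. For each node of scale $s$, record a grid cube of diameter $s$ containing its start. For each leaf of scale $s$, also record grid cubes $Q,Q'$ of diameter $10^{-5}s$ containing its two peaks. Given the root cube, there are at most $C^\nu$ records with $\nu$ leaves.

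The two peaks of a leaf maximize $F$ on their cubes. Hence
$$\Big|\max_QF-\max_{Q'}F\Big|<\delta s^H .$$
The peaks are more than $10^{-4}s$ apart, so the bump of $Q$ vanishes on $Q'$. Both cubes and the support of the bump lie in the territory of the leaf. Lemma 5 therefore applies jointly to all leaves of all $J$ trees, and gives a factor $C\delta$ per leaf. Summing over the records that can arise bounds the probability by $\big(\sum_{\nu\ge1}(C\delta)^\nu\big)^J$. ∎

Suppose now that $r(m_1)\ge10^{-\eta N}$. Since $y\ne m_1$ and $F(y)\ge F(m_1)$, we have $|y-m_1|\ge10^{-\eta N}$. For $\eta N+1\le k<N$, let $\Gamma_k$ be the arc that ends at the first visit to $B(y,2s_k)$ and starts at the last preceding visit to the sphere of radius $4s_k$ around $y$. These arcs are disjoint and occur in order of increasing $k$.

**Lemma 10 (Fine crossings gain height).** *For $0<\eta<1$ there is $\delta=\delta(\eta,d)>0$ such that, for each integer $J\ge1$ with $(100J)^{-H}\ge1/2$, the following holds almost surely for all large $N$. For every chain with $r(m_1)\ge10^{-\eta N}$ and end in $\mathcal K$, all but $\eta N$ of the scales $k\in[\eta N+1,N)$ satisfy*
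$$\operatorname{mesh}(\Gamma_k)\le\frac{s_k}{1000J}\quad\Longrightarrow\quad\operatorname{gain}(\Gamma_k)\ge\delta Js_k^H.\tag{2}$$

*Proof.* Suppose (2) fails at $k$, and put $s=s_k/(10J)$. Let $x_1$ be the start of $\Gamma_k$, and let $x_{j+1}$ be the last point of $\Gamma_k$ in $B(x_j,7s)$. The ends of $\Gamma_k$ are at least $20Js$ apart. So $x_1,\dots,x_{J+1}$ are pairwise at least $7s$ apart, and consecutive ones are exactly $7s$ apart.

The $s$-walks from $x_1,\dots,x_J$ are disjoint subarcs of $\Gamma_k$. Their territories are disjoint, also across different $k$. Since $s^H\ge s_k^H/2$, at least half of these walks are $4\delta$-cheap.

Given $k$ and the net point nearest to $y$, there are at most $(CJ)^dC^J2^J$ choices for the starting cubes and the cheap subset. After enlarging $C$, this is at most $C^J$. Choose $\delta$ so that Lemma 9 holds for $4\delta$ with a given $p\le C^{-2}$. Then more than $\eta N$ scales fail with probability at most $2^N(C\sqrt p)^{J\eta N}$. For small $p$, depending only on $\eta$ and $d$, this is below $10^{-(d+1)N}$. ∎

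*Proof of Lemma 3.* Choose constants in the following order. All depend only on $d$.

1. $K_1=K(1/100,1000)$, and an integer $\ell\ge256(4K_1+2)^2$.
2. $\eta\le1/100$, small in terms of $\ell$, and then $\delta$ from Lemma 10.
3. An integer $J$ that is a large multiple of $\lceil1/(\delta\eta)\rceil$, and $K_2=K(\eta,1000J)$.
4. $H_0$, small in terms of all of these.

Suppose that the end $y\in\mathcal K$ of a chain as in the lemma lies on no island of radius $s_k$ with $\eta N\le k<N$. Write $U_k=U_k(y)$. Then
$$U_k\le\max_{A_k(y)}Z_k\qquad(\eta N\le k<N).\tag{3}$$

**Step 1: most crossings contain a large hop.** Call $k\in[\eta N+1,N)$ *good* if it is $(K_2,1000J)$-regular at $y$ and satisfies (2) with both parameters $1$ and $J$. All but $5\eta N$ of the scales $k<N$ are good.

Put $G_k=s_k^{-H}\operatorname{gain}(\Gamma_k)$. The total gain after $\Gamma_k$ is $F(y)$ minus the level at the end of $\Gamma_k$, and this level is at least $\min_{A_k(y)}F$. So for good $k$, regularity and (3) give
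$$\sum_{k<j<N}q^{j-k}G_j\le2(\mu+K_2).\tag{4}$$

If $\operatorname{mesh}(\Gamma_k)>s_k/M$ with $M\ge2$, then one of the balls $B_i$ whose piece meets $\Gamma_k$ contains a ball of radius $s_k/M$ that meets $\Gamma_k$. This smaller ball lies in $A_k(y)$. On it, $F$ is at most the level at the end of $\Gamma_k$. Hence, for good $k$ with mesh above $s_k/(1000J)$, regularity improves (4) to
$$\sum_{k<j<N}q^{j-k}G_j\le2K_2.\tag{5}$$

Split the scales into windows of length $w=\lfloor1/H\rfloor$. Within a window, $q^{j-k}\ge1/10$. Apply (4) at the first good scale of a window. By (2), the number of good scales in the window with mesh at most $s_k/(1000J)$ is at most
$$1+\frac{20(\mu+K_2)}{\delta J}\le\eta w .$$
Here we used Lemma 7(a) and the choices of $J$ and $H_0$.

Next apply (5) at the first good scale of the window with mesh above $s_k/(1000J)$, if there is one. At most $20K_2/\delta\le\eta w-1$ later good scales in the window have mesh at most $s_k/1000$. So each window has at most $2\eta w$ good scales with mesh at most $s_k/1000$.

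Let $\mathcal G$ be the set of good scales with mesh above $s_k/1000$. For large $N$ it contains all but $8\eta N$ of the scales $k<N$. For $k\in\mathcal G$, the moat $A_k(y)$ contains a ball of radius $s_k/1000$ on which $Z_k\le U_k$. With (3) and regularity, this gives
$$|U_k-\mu|\le K_2\qquad(k\in\mathcal G).\tag{6}$$
The same argument applies with $K_1$ to the scales in $\mathcal G$ that are $(K_1,1000)$-regular. Therefore
$$|U_k-\mu|\le K_1\quad\text{for at least }0.9N\text{ scales }k<N.\tag{7}$$

**Step 2: the sum of the $\xi_j$ grows at nearly maximal speed.** Since $\xi_j(y)=U_j-qU_{j+1}$,
$$\sum_{j<N}\xi_j(y)=(1-q)\sum_{k<N}U_k+q(U_0-U_N).$$
The first bound in (1) holds for $N$ and for all larger integers. It gives $|U_0|+|U_N|=O_H(\sqrt N)$. By Jensen's inequality it also gives
$$\sum_{k<N}\big((1-q)U_k\big)^2\le(1-q)\sum_{i\ge0}q^iC(N+i)\le2CN$$
for large $N$. By Cauchy–Schwarz, the scales outside $\mathcal G$ contribute at least $-C\sqrt\eta\,N$ to $(1-q)\sum_kU_k$.

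On $\mathcal G$ we use (6) and Lemma 7(c). For small $H_0$ they give $(1-q)U_k\ge\sqrt{2d}\ln10-\eta$. Passing to the nearest net point $x$ by (1), we obtain
$$\sum_{j<N}\xi_j(x)\ge\big(\sqrt{2d}\ln10-C\sqrt\eta\big)N.\tag{8}$$

**Step 3: the block sums are confined.** Put $T_k=\sum_{i<\ell}q^i\xi_{k+i}(x)$. The corresponding sum at $y$ equals $U_k-q^\ell U_{k+\ell}$. By (1), the two sums differ by more than $1$ for only $O(\sqrt N)$ values of $k<N-\ell$. The bound (7) holds at both $k$ and $k+\ell$ for at least $0.8N-\ell$ such values. Hence
$$|T_k-(1-q^\ell)\mu|\le2K_1+1\quad\text{for at least }N/2\text{ values }k<N-\ell.\tag{9}$$

**Step 4: no net point satisfies both (8) and (9).** For fixed $x$, the $\xi_j(x)$ are i.i.d. centered Gaussians of variance at most $\ln10$. Let $\mathbb Q$ be their law tilted by $\exp(\sqrt{2d}\sum_{j<N}\xi_j(x))$. Then
$$\mathbb P\big((8)\text{ and }(9)\big)\le10^{-dN}e^{C\sqrt\eta N}\,\mathbb Q\big((9)\big).$$

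Under $\mathbb Q$, the $T_k$ with $k$ in one residue class modulo $\ell$ are independent Gaussians. Their variance is $\int_0^{\ell\ln10}e^{-2Hv}dv$, which is at least $\ell$ for small $H_0$. So each satisfies the bound in (9) with probability at most $1/16$. On the event (9), some residue class contains $N/(2\ell)$ successes. Thus
$$\mathbb Q\big((9)\big)\le\ell\,2^{N/\ell+1}16^{-N/(2\ell)}=2\ell\,2^{-N/\ell}.$$

Choose $\eta$ so that $C\sqrt\eta<(\ln2)/(2\ell)$. The union bound over the $O(10^{dN})$ net points is then summable in $N$, and Borel–Cantelli finishes the proof. ∎

It remains to find a first island.

**Lemma 11.** *Let $E(N)$ be the set of $x\in\mathcal K$ for which no $k\in[N/2,N)$ satisfies $F\le F(x)-s_k^H$ on $A_k(x)$. There is $c_0=c_0(d,H)>0$ such that almost surely $\operatorname{Vol}E(N)\le e^{-c_0N}$ for all large $N$.*

*Proof.* Fix $x$. The sum $\sum_{k<N}(O_k+|U_k(x)|)$ is bounded by a weighted sum of the i.i.d. variables $\zeta_j+|\xi_j(x)|$. The weights are $O_H(1)$ and total $O_H(N)$. So for some $T=T(d,H)$, the sum is at most $TN$ with probability at least $1-e^{-N}$. In that case at least $N/4$ scales $k\in[N/2,N)$ have $O_k+|U_k(x)|\le5T$.

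At such a scale, the required inequality holds if $V_{\ge k}\le-(5T+2)s_k^H$ on $A_k'$. This event has a probability $p=p(d,H)$ that does not depend on $k$, and $p>0$ by a Cameron–Martin shift. By (Ind),
$$\mathbb P(x\in E(N))\le e^{-N}+(1-p)^{N/4}.$$
Now apply Fubini's theorem, Markov's inequality and Borel–Cantelli. ∎

### Consistency Proofs

*Proof of Theorems 1 and 2.* Choose $\mathcal K\supset L_f(\lambda)$. Let $N$ be large, let $N'=\lceil N/\eta\rceil$, and let $x\in L_f(\lambda)\setminus E(N)$. Then $x$ lies on an island whose summit $m_1$ has $r(m_1)\ge s_N\ge10^{-\eta N'}$.

Suppose $m_1,\dots,m_i$ have been constructed and $m_i$ is not a $\tau$-mode. By Lemma 3, its exit $y_i$ lies on an island of radius between $s_{N'}$ and $s_N$. Let $m_{i+1}$ be the summit. It is higher than $m_i$, because $y_i$ is not a local maximum. Its ball contains $y_i$. So either $m_{i+1}$ is a $\tau$-mode or we have a longer chain. Only finitely many peaks have isolation above $s_{N'}$. The construction therefore stops, and gives an itinerary with all radii at least $s_{N'}$.

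We claim that its margin satisfies
$$\gamma(\rho)\ge\rho^{3d+3}\qquad\text{for all }\rho\le s_{N'}/20.\tag{10}$$
Apply Lemma 6 with cubes of diameter between $\rho/100$ and $\rho/10$, and with $Q\ni m_i$. Then $m_i$ is the unique maximizer on $Q$.

- For (M1) with $i\ge1$, take $Q'=Q$, $Q''\ni z$ and $R=\infty$. The cube $Q''$ lies in the moat. The peak $m_i$ lies outside the moat, so it is at least $\rho$ from $z$. For $i=0$, use the definition of $E(N)$.
- For (M2), take $Q''\ni z$. If $i<I$, take $Q'\ni y_i$ and the third value of $R$, which equals $r(m_i)$. If $i=I$, take $Q'=Q$ and $R=\tau$.
- For (M3), take $Q'=Q$, $Q''\ni y_i$ and $R=\tau$.

The difference in Lemma 6 is nonpositive in the first two cases and nonnegative in the third. So we get the required inequalities for $F$, with gap $(\rho/100)^{3d+2}$. Since $f(m_i)\ge f(x)\ge\lambda$, passing to $f$ loses only a constant factor. This proves (10) for large $N$.

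For small $t$ we have $\omega(t)\le t^{H/3}$. Put $\beta=3(3d+4)/H$, $\rho=s_{N'}/20$ and $\rho'=\rho^\beta$. By (10), Lemma 4 applies whenever $\epsilon\le\rho^{\beta^2}$. Given a small $\epsilon$, take the largest $N$ for which this holds, and set $E_\epsilon=E(N)$. Then $N$ is comparable to $\ln(1/\epsilon)$, with constants depending only on $d$ and $H$. Theorem 2 follows from Lemma 11.

For Theorem 1, note first that each $\tau$-mode belongs to its own basin. If a point lies on an island, all nearby points lie on islands with the same radius and summit. So the basins are open. If a point has two itineraries, Lemma 4 applies to both in one sufficiently fine run. So they end at the same mode, and the basins are disjoint.

Finally, if $x\in L_f(\lambda)\setminus E(N)$, the gap $s_k^H$ in Lemma 11 shows that every point within $\rho'$ of $x$ lies on an island with the same summit. Hence the $\rho'$-neighborhood of the uncovered part of $L_f(2\lambda)$ is contained in $E(N)$. Its volume is at most a positive power of $\rho'$, which gives the dimension bound. ∎

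*Proof of Theorems 3 and 5.* Cover $L_f(\lambda)$ by $O(\sqrt n)$ balls of radius $n^{-1/(2d)}$ centered in it. Each has mass of order at least $n^{-1/2}$. So for large $n$ they all contain a sample with probability at least $1-1/n$. Together with Lemma 1, this shows that with probability at least $1-2/n$ we have an $\epsilon$-run, where $\epsilon$ is a fixed negative power of $n$.

The set $E_\epsilon$ does not depend on the sample. By Hoeffding's inequality, with probability at least $1-1/n$ it contains at most $n\|f\|_\infty\epsilon^c+\sqrt{n\ln n}$ samples. Now apply Theorem 2. The last assertion of Theorem 3 holds because the mass outside $L_f(\lambda)$ tends to zero with $\lambda$.

For Theorem 5, the ratio $f/f_0$ is bounded above and below on $\{f_0>0\}$. Dividing the scores by the normalizing constant of $f$ does not change the forest. The same argument therefore applies, with Lemma 1 used for $f_0$. ∎

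### Impossibility Proof

*Proof of Theorem 4.* Start with the equal mixture of standard Gaussians centered at $\pm2e_2$. Make its support compact by composing with a smooth function that vanishes near zero, has positive derivative wherever it is positive, and is the identity above a small level. Near $-e_1$, use a radial cutoff to replace the result by its tangent affine function. If the cutoff radius is small, this creates no critical points.

Up to normalization, we obtain $p\in\mathcal S$. By symmetry, its basins are the two sides of $\{x_2=0\}$. Write $x=(x_1,x')$. After translating and rescaling coordinates, an increasing affine function $t$ of $p$ equals $x_1$ on the cylinder
$$\Pi=\{|x_1|\le1,\ |x'|\le4\},$$
and exceeds $1$ at the three critical points.

Let $v_k=2(-1)^ke_2$. Let $u_k(x')$ be smooth, supported in $\{|x'|<4\}$, and equal to $-|x'-v_k|^2/2$ on $\{|x'|\le3\}$. We will choose disjoint intervals $I_1<I_2<\cdots$ in $(0,1/2)$. On $\{t\in I_k\}$, replace $t$ by
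$$S_k(t)+\beta_k\chi_k(t)u_k(x'),$$
where the second term is present only in $\Pi$. The ingredients are chosen in this order.

- $\chi_k$ is smooth with values in $[0,1]$. It equals $1$ on the middle third of $I_k$ and $0$ near the ends.
- $\beta_k>0$ is so small that $\beta_k|\chi_k'u_k|\le1/2$ and $\beta_k|\nabla u_k|\le1$.
- $S_k$ is smooth, is the identity near the ends, and has $0<S_k'\le2$, with $S_k'\ge1$ outside the middle third. On part of the middle third, $S_k'$ is so small that the integral of $\beta_k/S_k'$ over that third is at least $2$.

Let $p_k$ be the normalized density after the first $k$ modifications. No critical points are created, so $p_k\in\mathcal S$.

While a gradient line crosses the $k$-th slab of $\Pi$, its coordinate $x'$ follows the gradient flow of $u_k$ for a total time
$$\int_{I_k}\frac{\beta_k\chi_k}{S_k'+\beta_k\chi_k'u_k}\,dx_1\ge2 .$$
If it enters with $|x'|\le3$, it leaves within $5e^{-2}<1$ of $v_k$. Hence, under $p_k$, the whole set $D=\{-1<x_1<0,\ |x'|<3\}$ flows to the mode with $x_2>0$ when $k$ is even, and to the other mode when $k$ is odd.

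Having built $p_k$, choose $n_k>n_{k-1}$ so that the expected fraction of incorrect pairs under $p_k$, at sample size $n_k$, is at most $1/k$. Make all later intervals so short that the limit density $p_\infty$ is within $1/(kn_k)$ of $p_k$ in total variation.

The modifications have disjoint supports and uniformly bounded gradients, so $p_\infty$ is Lipschitz. It is strictly increasing in $x_1$ on $\Pi$, and is a strictly increasing function of $p$ elsewhere. So it has exactly the two original modes, and near them it is a constant multiple of $p$.

Let $D'$ be a small neighborhood of the mode with $x_2>0$. Under $p_\infty$, at sample size $n_k$, the procedure joins all but a vanishing fraction of the pairs in $D\times D'$ for even $k$. For odd $k$ it separates all but a vanishing fraction of them. Both sets have positive mass, so the procedure converges to no partition. ∎
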